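# How well can local CNNs ignore frequencies missing from Gaussian images?

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation cost theory predicts that a linear convolutional neural network (CNN) trained with weight decay ignores frequencies that are absent from its data. We determine how much of this prediction can survive for nonlinear CNNs with a linear readout and a small receptive field $r$, whatever their weights. The data are $N\times N$ stationary Gaussian images with a square band of low frequencies removed. If $r$ is at most half the width of both the removed band and its complement, then only polynomials of degree at most two can be insensitive to the removed band. For a fixed convolutional teacher and $1\ll r\ll N$, the least possible weighted sum of squared error and mean squared sensitivity to the band is $(K+o(1))/r$, with $K$ explicit. This exact constant is proved when the band keeps a polynomially small noise floor, or when the teacher is a polynomial of low degree. In general we prove upper and lower bounds of order $1/r$, with explicit constants that are positive for every non-quadratic teacher outside finitely many cutoffs.

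## 1 Introduction

Trained CNNs respond unevenly to perturbations of different spatial frequencies, and the pattern depends on the training data [YLS+19]. Godfrey et al. [GBM+22] explained this for linear CNNs with full-size kernels. Weight decay acts on each frequency separately, and shrinks the response most where the data have least variance. In particular, a frequency with no variance receives no response.

Their experiments show that this last prediction fails for nonlinear CNNs: networks trained on high pass filtered images remain sensitive to low frequencies [GBM+22, §5.3]. They name nonlinearities, small kernels and pooling as likely causes, and leave the analysis open. We show that nonlinearity combined with a small receptive field is an obstruction that no training procedure can remove, and we compute its size.

The mechanism is easy to describe. A translation-invariant term of degree $n$ in the input couples frequencies that satisfy

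$$\omega_1+\dots+\omega_n=0. \tag{1.1}$$

When $n=2$, a missing frequency is coupled only to its negative, which is also missing. When $n\ge3$, frequencies that are present can add up to one that is missing. To be accurate and insensitive, the network must switch the coupling off at the moment $\omega_1$ enters the missing band. But in a network with receptive field $r$, the coupling varies like a trigonometric polynomial of degree less than $r$, and cannot jump.

Our results concern stationary Gaussian images with a square band removed. They apply to networks with a linear readout, of any width and depth, with any Lipschitz activations, local pooling, strides and residual connections.

- **Exact insensitivity** (Theorem 4.1). If $r$ is at most half the width of both the band and its complement, an insensitive network is a polynomial of degree at most two. A quantitative version holds with a constant exponential in $r$, and this dependence is necessary.
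- **The optimal trade-off** (Theorem 4.6). For a fixed convolutional teacher and $1\ll r\ll N$, we bound the minimum of squared error plus $\mu$ times the sensitivity to the band, from above and below, by explicit multiples of $1/r$. The bounds match if the band keeps a variance between $r^{-O(1)}$ and $o(1/r)$, or if the teacher is a polynomial of low degree.
- **A universal frontier** (Corollary 4.8). In these two cases, if the image spectrum equals $1$ along the edge of the band, the limiting curve of optimal (error, sensitivity) pairs is explicit. It depends on the teacher only through a scale factor.

## 2 Related work

**Representation cost of CNNs**: The frequency space description of weight decay in linear CNNs is due to [GLSS18], and was extended in [DKS21, JRG22, GBM+22]. Of these, [DKS21, JRG22] allow small kernels. Very deep ReLU CNNs are studied in [WJ24]. These works describe the functions that a regularizer prefers. Our lower bounds hold for all functions that the architecture can express.

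**Small kernels and frequency sensitivity**: [TS19] observed that small kernels respond similarly to nearby frequencies. The work closest in spirit to ours is [CJP+20], which applies the Fourier uncertainty principle to the kernels of a linear CNN and studies nonlinear CNNs experimentally. An argument about individual kernels cannot prove our bounds, since a linear CNN with small kernels can still ignore a band exactly (Section 5.1).

**Gradients orthogonal to the data**: [MYV23] proves that two-layer ReLU networks trained on a subspace have large gradients orthogonal to it. [RW26] extends this to general architectures, including CNNs whose input *patches* lie in a subspace. In both works the gradients come from the random initialization, and shrink with it. In our setting the patches have full rank and initialization plays no role.

**Borrowed tools**: We use Wiener's expansion of nonlinear functionals of Gaussian signals [Wie58], along with Wick products and Mehler's formula [Jan97]. Convolutional teachers are a standard model; see for example [FCW21]. Lemma A.1 is a crude form of the classical limits on frequency concentration of finite filters [Sle78]. Lemma A.3 is a standard Riemann–Hilbert calculation [Mus53], and we claim no novelty for it. Our contribution is to show that these one-dimensional linear problems control the whole class of local nonlinear networks, and to construct networks that attain the resulting constant.

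## 3 The discrete Fourier transform of a nonlinear CNN

Images are single-channel arrays $x\in\mathbb R^G$, where $G=(\mathbb Z/N)^2$, and networks have one output. Frequencies $\omega=(\omega',\omega'')$ lie in the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Let $\hat G\subset\mathbb T^2$ be the grid of spacing $2\pi/N$. The unitary discrete Fourier transform (DFT) is $\hat x(\omega)=N^{-1}\sum_p x_pe^{-i\omega\cdot p}$.

Fix a cutoff $0<\beta<\pi$. The **stop band** is $S=[-\beta,\beta]^2$, and it meets $\hat G$ in an $m\times m$ box. Fix also a continuous even function $\sigma$ on $\mathbb T^2$ with $0<\sigma_-\le\sigma\le\sigma_+$. The input $X$ is a centered stationary Gaussian image with

$$E|\hat X(\omega)|^2=\tau_\epsilon(\omega):=\begin{cases}\sigma(\omega)&\omega\notin S,\\ \epsilon&\omega\in S,\end{cases} \tag{3.1}$$

where $0\le\epsilon\le\sigma_+$ is a **noise floor**. Ideal high pass filtering is the case $\epsilon=0$. The values of $\sigma$ inside $S$ play no role, so power law spectra are allowed.

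**Definition 3.2.** Write $[r]=\{0,\dots,r-1\}$. A function $f:\mathbb R^G\to\mathbb R$ is **$r$-local** if

$$f(x)=\sum_{p\in G}\phi_p\big(x|_{p+[r]^2}\big),$$

where each $\phi_p$ is locally Lipschitz and its gradient has at most polynomial growth.

A CNN with Lipschitz layers and a linear readout is $r$-local if each unit of its last hidden layer sees at most an $r\times r$ window. The readout may be fully connected or may follow global average pooling. For example, $L$ layers of $3\times3$ convolutions with stride one give $r=2L+1$. We assume throughout that

$$2r-1\le\min\{m,N-m\}. \tag{3.3}$$

The DFT of a nonzero $r\times r$ filter cannot vanish on an $(N-m)\times(N-m)$ box. Hence every window of $X$ has nondegenerate covariance, and $\nabla f(X)$ exists almost surely. We define the **sensitivity** and the **leakage** of $f$ by

$$s_f(\omega)=E\big|\widehat{\nabla f(X)}(\omega)\big|^2,\qquad \operatorname{Leak}(f)=\frac1{N^2}\sum_{\omega\in S\cap\hat G}s_f(\omega). \tag{3.4}$$

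Thus $s_f$ is the mean square version of the quantity measured in [GBM+22].

A linear CNN is described by one coefficient for each frequency. A nonlinear CNN needs one for each tuple of frequencies. Let $\bar f(y)=Ef(X+y)$, which is real analytic, and let $T_n=\nabla^n\bar f(0)$. Let $\hat T_n$ be the DFT of this symmetric tensor in each of its $n$ indices. Proofs of the next lemma and of the results in Section 4 are in Appendix A.

**Lemma 3.5.** *If $f$ is the sum of an $r$-local function and a polynomial, then*

$$Ef(X)^2=\sum_{n\ge0}\frac1{n!}\sum_{\omega_1,\dots,\omega_n\in\hat G}|\hat T_n|^2\prod_{j=1}^n\tau_\epsilon(\omega_j), \tag{3.6}$$

$$s_f(\omega_1)=\sum_{n\ge1}\frac1{(n-1)!}\sum_{\omega_2,\dots,\omega_n\in\hat G}|\hat T_n|^2\prod_{j=2}^n\tau_\epsilon(\omega_j). \tag{3.7}$$

*If $f$ is $r$-local and $i\ne j$, then $\xi\mapsto\hat T_n(\dots,\omega_i+\xi,\dots,\omega_j-\xi,\dots)$ is a trigonometric polynomial of degree less than $r$ in each coordinate of $\xi$.*

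If $f$ is translation invariant, $\hat T_n$ is supported on the set $V_n\subset\hat G^n$ of solutions of (1.1). We then call the function $f_n=N^{n-2}\hat T_n$ on $V_n$ the $n$-th **symbol** of $f$.

## 4 Minimizing leakage in frequency space

### 4.1 Exact insensitivity

We measure the distance from $f$ to the polynomials of degree at most two by

$$\operatorname{NQ}(f)=N^{-2}\min_{\deg q\le2}E|\nabla f(X)-\nabla q(X)|^2 .$$

**Theorem 4.1.** *Under (3.3), every $r$-local function satisfies*

$$\operatorname{Leak}(f)\ \ge\ \Big(\frac{\sigma_-}{\sigma_+}\Big)^2\Big(\frac{m(N-m)}{121N^2}\Big)^{8r-6}\operatorname{NQ}(f). \tag{4.2}$$

*If $\operatorname{Leak}(f)=0$, then $f$ is a polynomial of degree at most two on all of $\mathbb R^G$. In particular, a piecewise linear $r$-local network with no leakage is affine.*

Whether the leakage vanishes depends only on the null sets of the input distribution. So the last two statements hold for any distribution with a positive density on the space of high pass filtered images.

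### 4.2 The optimal trade-off between error and leakage

A network can make its leakage exponentially small by also ignoring the frequencies near the stop band (Section 5.2). That option disappears once the task is fixed. Consider a **teacher**

$$h(x)=\sum_{p\in G}\phi\big(x|_{p+[k]^2}\big),$$

with $\phi$ as in Definition 3.2. For $\mu>0$, put

$$\operatorname{Err}(f)=N^{-2}E\big(f(X)-h(X)\big)^2,\qquad \mathcal E_r(\mu)=\inf_{f\ r\text{-local}}\big(\operatorname{Err}(f)+\mu\operatorname{Leak}(f)\big). \tag{4.3}$$

The answer involves the large-image limit of the terms $n\ge3$ in the teacher's sensitivity (3.7). Let $Z$ be the centered Gaussian $k\times k$ window with covariance $\Sigma_{pq}=\frac1{4\pi^2}\int e^{i\omega\cdot(p-q)}\tau_0(\omega)\,d\omega$. Let $A_n=\nabla^n_yE\phi(Z+y)|_{y=0}$, and set

$$h_n(\omega_1,\dots,\omega_n)=\sum_{p_1,\dots,p_n\in[k]^2}A_n(p_1,\dots,p_n)\,e^{-i\sum_j\omega_j\cdot p_j}.$$

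Then define

$$s_n(\omega)=\frac1{(n-1)!}\int|h_n(\omega,\omega_2,\dots,\omega_n)|^2\prod_{j=2}^n\tau_0(\omega_j),\qquad s_*=\sum_{n\ge3}s_n. \tag{4.4}$$

The integral is against the uniform probability measure on the torus $\{\omega_2+\dots+\omega_n=-\omega\}$. The series converges uniformly, and $s_*$ is continuous. Our constant is an arc length integral around the edge of the stop band:

$$K(\mu)=\frac1{4\pi^2}\oint_{\partial S}s_*(\omega)\,J\big(\sigma(\omega),\mu\big)\,|d\omega|,\qquad J(a,b)=\frac{ab}{\pi}\cdot\frac{\log a-\log b}{a-b}, \tag{4.5}$$

where $J(a,a)=a/\pi$.

We also need a correction term. For $\omega$ on a side of $S$ with outward unit normal $\mathbf n$, let $B=S-2\beta\mathbf n$. Define $s_n^\flat(\omega)$ by restricting the integral (4.4) to tuples with *all* of $\omega_2,\dots,\omega_n$ in $B$. Define $K^\flat$ by (4.5) with $\sum_{n\ge3}s_n^\flat$ in place of $s_*$.

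**Theorem 4.6.** *Fix $\beta,\sigma,\phi$ and $\mu$. Let $r\to\infty$, with $N/r\to\infty$ and $r\epsilon\to0$. Then*

$$K(\mu)-K^\flat(\mu)\ \le\ \liminf r\,\mathcal E_r(\mu)\ \le\ \limsup r\,\mathcal E_r(\mu)\ \le\ K(\mu).$$

*Moreover, $r\,\mathcal E_r(\mu)\to K(\mu)$ in each of the following cases:*

*(i) $\epsilon\ge r^{-\alpha}$ for some fixed $\alpha$;*

*(ii) $\phi$ is a polynomial of degree $D$, where $(3D-4)\beta<2\pi$.*

*The infimum in (4.3) is unchanged if it is taken only over CNNs with one layer of $r\times r$ convolutions (with biases and any number of channels), a ReLU, global average pooling and a linear readout.*

For a non-quadratic teacher, both bounds are nontrivial outside finitely many cutoffs.

**Proposition 4.7.** *If $K(\mu)>0$, then $K^\flat(\mu)<K(\mu)$. If $h$ is not a polynomial of degree at most two for large $N$, then $K(\mu)>0$ for all but at most $k-1$ cutoffs $\beta$.*

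Varying $\mu$ traces out the optimal pairs of error and leakage.

**Corollary 4.8.** *In case (i) or (ii) of Theorem 4.6, suppose that $\sigma=1$ on $\partial S$. Let*

$$\Psi(u)=\frac{u-1+e^{-u}}{(1-e^{-u})^2},\qquad \Psi(0)=\tfrac12 .$$

*For every $u\in\mathbb R$ there are $r$-local networks with*

$$r\operatorname{Err}\to K(1)\Psi(u),\qquad r\operatorname{Leak}\to K(1)\Psi(-u).$$

*Every sequence of $r$-local networks with $\limsup r\operatorname{Err}\le K(1)\Psi(u)$ has $\liminf r\operatorname{Leak}\ge K(1)\Psi(-u)$.*

In particular, if $K(1)>0$ and one of the two quantities is $o(1/r)$, then $r$ times the other tends to infinity.

**Remark 4.9.** The obvious design is a high pass filter followed by the teacher. Its filter can reach only $r/2$ pixels in each direction. Our construction applies a short filter and then corrects it to first order, using a filter that reaches almost $r$ pixels in each direction. This second filter is nearly twice as wide as the receptive field. It fits because it displaces only one factor in each monomial.

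## 5 Examples

Throughout this section $\epsilon=0$.

### 5.1 Networks that do not leak

Both locality and degree at least three are needed for the lower bounds.

First, the ideal high pass filter followed by $h$ has no error and no leakage, but it is not local. Weight decay does select leak-free networks when the first layer is a full-size circular convolution. Deleting that layer's Fourier coefficients in $S$ preserves all outputs on the data and lowers the norm, so they vanish at every minimizer. This argument is familiar; compare [MYV23].

Second, the same argument applies to the fully connected readout of a linear, bias-free CNN with circular convolutions of stride one and any kernel size.

Third, for any filter $w$, the DFT of the gradient of the quadratic network $|w*x|^2$ is a pointwise multiple of $\hat x$. This network therefore has no leakage.

### 5.2 The exponential factor in Theorem 4.1

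Let $w$ be the $r\times r$ filter with frequency response $(1-e^{-i\omega'})^{r-1}(1-e^{-i\omega''})^{r-1}$, and let $f(x)=|\langle w,x\rangle|$. Since $\nabla f=\operatorname{sign}(\langle w,x\rangle)\,w$,

$$N^2\operatorname{Leak}(f)\le\big(2\sin\tfrac\beta2\big)^{4r-4},\qquad N^2\operatorname{NQ}(f)=\Big(1-\frac2\pi\Big)\binom{2r-2}{r-1}^2 .$$

Hence $\operatorname{Leak}(f)\le12r^2\sin^{4r-4}(\beta/2)\operatorname{NQ}(f)$. For fixed $\beta$, the best constant in (4.2) is thus $e^{-\Theta(r)}$.

### 5.3 Pointwise teachers

Let $k=1$ and $\sigma\equiv1$, and suppose that the removed fraction $b=\beta^2/\pi^2$ of the spectrum is less than $1/2$. Then $s_n$ is $A_n^2/(n-1)!$ times the convolution power $\tau_0^{*(n-1)}$, taken with respect to the uniform probability measure. We have

$$(1-2b)(1-b)^{n-3}\le\tau_0^{*(n-1)}\le(1-b)^{n-2}.$$

For $\phi=\operatorname{ReLU}$, the Hermite expansion of the step function gives $\sum_{n\ge3}A_n^2(1-b)^{n-1}/(n-1)!=\frac14-\frac1{2\pi}$. Therefore

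$$K(1)=\frac{(\pi-2)\beta}{2\pi^4}\big(1+O(\beta^2)\big)\qquad\text{as }\beta\to0 .$$

The convolution power that appears in $s_n^\flat$ is at most $b^{n-2}$, and it vanishes if $(3n-4)\beta<2\pi$ (see Section A.4). The ImageNette experiment of [GBM+22] cuts off at index $8$ in images of side $224$, so $\beta=\pi/14$ and $b=1/196$. At this cutoff only $n\ge11$ contributes to $K^\flat$, and $K^\flat\le10^{-20}K$ for every pointwise teacher. The two bounds in Theorem 4.6 are then practically equal, even with no noise floor.

## 6 Limitations and open questions

The results require a linear readout and a receptive field smaller than the image. They rule out a general nonlinear version of the prediction in [GBM+22], but they do not explain every experiment there. In particular, they do not apply to the full-kernel models, whose exact minimizers have no leakage by Section 5.1. They also bound the total leakage without saying where in the band it lies. Our optimal networks place it near the cutoff.

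When $\epsilon=0$ and $K^\flat>0$, we have not determined the limit of $r\,\mathcal E_r(\mu)$. Tuples with two frequencies in $S$ then carry no cost, and a network might gain a little by letting its symbols grow faster than any power of $r$ on them. Other open problems are the sharp form of (3.3) and a version of Theorem 4.6 for non-Gaussian images.

## A Proofs

### A.1 Proof of Lemma 3.5

Let $W$ be a standard Gaussian vector and $u$ a measurable function of polynomial growth. Parseval's identity for Hermite polynomials reads

$$E|u(W)|^2=\sum_{n\ge0}\frac1{n!}\Big|\nabla_z^nEu(W+z)\big|_{z=0}\Big|^2 .$$

Write $X=C^{1/2}W$, where the covariance $C$ is diagonal in the Fourier basis with entries $\tau_\epsilon$. Taking $u(z)=f(C^{1/2}z)$ gives (3.6). Since the windows of $X$ are nondegenerate, $E(\partial_vf)(X+y)=\partial_v\bar f(y)$ for every direction $v$. Taking $u(z)=(\partial_vf)(C^{1/2}z)$, with $v$ a Fourier basis vector, gives (3.7).

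If $f$ is $r$-local, then $T_n(p_1,\dots,p_n)$ vanishes unless all the $p_j$ lie in one window. The corresponding term of $\hat T_n$ depends on $\xi$ through the factor $e^{-i\xi\cdot(p_i-p_j)}$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *Let $u$ be a trigonometric polynomial in one variable, of degree less than $r$. Let $I$ consist of $j$ consecutive points of the $N$-point grid, where $2r-1\le j\le N$. Then*

$$\sum_I|u|^2\ge\lambda_j\sum_{\rm grid}|u|^2,\qquad\text{where }\lambda_j=\Big(\frac{j}{11N}\Big)^{4r-3}.$$

*Proof.* Put $q=2r-1$ and $\delta=\lfloor j/q\rfloor\ge j/(2q)$. Then $|u|$ is the modulus on the unit circle of a polynomial of degree less than $q$. The set $I$ contains $\delta$ disjoint progressions of $q$ points with step $\delta$.

Fix one progression and one of its nodes. Suppose $a$ of the other nodes lie within a half circle on one side of it, and the remaining $b=q-1-a$ on the other side. The $l$-th node on either side is at Euclidean distance at least $4\delta l/N$. So on the unit circle the Lagrange basis polynomial of the node is bounded by

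$$\frac{2^{q-1}}{(4\delta/N)^{q-1}\,a!\,b!}\le\frac{(N/\delta)^{q-1}}{(q-1)!}\le\Big(\frac{2eN}j\Big)^{q-1}.$$

Apply Cauchy–Schwarz to the interpolation formula and sum over the progressions. This gives $\delta\max|u|^2\le q(2eN/j)^{2q-2}\sum_I|u|^2$. Since $q\le2^{q-1}$, we obtain $N\max|u|^2\le(4eN/j)^{2q-1}\sum_I|u|^2$. Finally, $4e<11$. ∎

Fix $n\ge3$ and $\omega_4,\dots,\omega_n$.

First fix $\omega_1$ and $c=\omega_2+\omega_3$ as well. By Lemma 3.5, $\hat T_n$ has degree less than $r$ in each coordinate of $\omega_2$. There are $N-m$ consecutive rows of $\hat G$ that miss $S$, and each contains $N-m$ consecutive points outside $c-S$. Apply Lemma A.1 along these rows, and then along all columns. It shows that the points with $\omega_2,\omega_3\notin S$ carry at least a fraction $\lambda_{N-m}^2$ of the sum of $|\hat T_n|^2$.

Next fix $\omega_3$ and $\omega_1+\omega_2$ instead. Two more applications of the lemma show that the points with $\omega_1\in S$ carry at least a fraction $\lambda_m^2$. Together these give

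$$\sum_{\omega_1\in S,\ \omega_2,\omega_3\notin S}|\hat T_n|^2\ \ge\ (\lambda_m\lambda_{N-m})^2\sum_{\omega_1,\omega_2,\omega_3}|\hat T_n|^2. \tag{A.2}$$

Subtracting a quadratic from $f$ changes $T_1$ and $T_2$ arbitrarily, and leaves the higher tensors alone. So $N^2\operatorname{NQ}(f)$ is the sum over all $\omega_1$ of the terms $n\ge3$ in (3.7). The weight $\tau_\epsilon(\omega_2)\tau_\epsilon(\omega_3)$ is at least $\sigma_-^2$ on the left of (A.2), and at most $\sigma_+^2$ on the right. Multiplying by $\prod_{j\ge4}\tau_\epsilon(\omega_j)/(n-1)!$ and summing proves (4.2).

Now suppose $\operatorname{Leak}(f)=0$. By (A.2), $\hat T_n$ vanishes whenever $\omega_4,\dots,\omega_n\notin S$. We remove these restrictions one at a time. Vary $\omega_j$ with $\omega_1+\omega_j$ fixed: the resulting trigonometric polynomial vanishes outside a box of side $m$, and hence everywhere.

Thus $T_n=0$ for $n\ge3$, and the analytic function $\bar f$ has degree at most two. Convolution with a Gaussian measure is injective on tempered distributions, because its Fourier multiplier is smooth and has no zeros. Therefore $\nabla^3f=0$. ∎

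### A.3 Weighted approximation of a step

For functions on the real line, write $\hat e(t)=\int e(x)\exp(-itx)\,dx$. Let $\chi=\mathbf 1_{(0,\infty)}$. For $a,b>0$, let $w_{a,b}=a\chi+b(1-\chi)$. The distribution $\hat\chi$ equals $1/(it)$ away from the origin, so the next lemma concerns the error of a band-limited approximation to $\chi$.

**Lemma A.3.** *Among $e\in L^2(\mathbb R)$ with $\hat e(t)=1/(it)$ for $|t|>1$, the minimum of $\int w_{a,b}|e|^2$ is $J(a,b)$. The minimizer $e_{a,b}$ is real and depends continuously on $(a,b)$. The Fourier transform of $w_{a,b}e_{a,b}$ vanishes on $(-1,1)$.*

*Proof.* We are minimizing an equivalent Hilbert norm over a closed affine subspace that is stable under conjugation. So the minimizer is unique, real and continuous in $(a,b)$. It is characterized among admissible functions by the stated orthogonality condition. If $a=b$, it is given by $\hat e=\mathbf 1_{|t|>1}/(it)$, with value $a/\pi$.

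Otherwise put $\gamma=\frac1{2\pi}\log(a/b)$ and $c=ab/(b-a)$. On the plane slit along $(-\infty,-1]\cup[1,\infty)$, use the principal branch to define

$$\Theta(z)=\Big(\frac{1+z}{1-z}\Big)^{i\gamma},\qquad\Phi(z)=\frac{\Theta(z)-1}{iz}.$$

Then $\Phi$ is holomorphic, $\Phi(0)=2\gamma$, and $|\Phi(z)|\le C/(1+|z|)$. Let the subscripts $+$ and $-$ denote boundary values from above and below.

By the Paley–Wiener theorem, $\Phi_-$ is the transform of an $L^2$ function supported on $x>0$, and $\Phi_+$ is the transform of one supported on $x<0$. Define $e$ by

$$\hat e=\frac cb\,\Phi_+-\frac ca\,\Phi_- .$$

On the slits, $\Theta_-/\Theta_+=\exp(2\pi\gamma)=a/b$. Hence $\hat e=c(1/a-1/b)/(it)=1/(it)$ there. The transform of $w_{a,b}e$ is $c(\Phi_+-\Phi_-)$, which vanishes on $(-1,1)$. So $e$ is the minimizer. By Plancherel's theorem and Cauchy's formula on the slit plane,

$$\int w_{a,b}|e|^2=\frac{ic}{2\pi}\int_{|t|>1}\frac{\Phi_+(t)-\Phi_-(t)}t\,dt=-c\,\Phi(0)=J(a,b).\qquad∎$$

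**Lemma A.4.** *Fix $C>1$ and $b>0$, and let $r\to\infty$ with $N/r\to\infty$. Then*

$$\frac{2\pi r}N\sum_{\xi\in\Lambda,\ |\xi|\le r^{-1/2}}w_{a,b}(\xi)\,|z\chi(\xi)-u(\xi)|^2\ \ge\ |z|^2J(a,b)-o(1).$$

*This holds uniformly over $a\in[1/C,C]$, complex $z$ with $|z|\le C$, translates $\Lambda$ of $\frac{2\pi}N\mathbb Z$, and trigonometric polynomials $u$ of degree at most $r$ with $\max|u|\le r^C$.*

*Proof.* Write $w=w_{a,b}$. Consider Schwartz functions $R$ such that $\hat R$ has compact support in $\{|t|>1\}$. They satisfy $\int\chi\bar R=\int e_{a,b}\bar R$, and by Lemma A.3 they approximate $we_{a,b}$ in $L^2$. So for any $\eta>0$, one of them satisfies

$$2\operatorname{Re}\int\chi\bar R-\int|R|^2/w>J(a,b)-\eta. \tag{A.5}$$

By continuity, finitely many choices of $R$ cover all $a\in[1/C,C]$.

Sum the pointwise inequality

$$w|z\chi-u|^2\ge2\operatorname{Re}\big((z\chi-u)\overline{zR(r\xi)}\big)-|zR(r\xi)|^2/w$$

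over the given range. After normalization, the terms without $u$ are Riemann sums that converge to $|z|^2$ times the left side of (A.5).

By Poisson summation, $\sum_{\xi\in\Lambda}u(\xi)\overline{R(r\xi)}$ involves only the values $\hat R((p+lN)/r)$ with $|p|\le r$ and $l\in\mathbb Z$. These all vanish once $N/r$ is large. The part of this sum with $|\xi|>r^{-1/2}$ is $o(1)$ after normalization, because $|u|\le r^C$ and $R$ decays faster than any power. So the term with $u$ is $o(1)$. ∎

### A.4 Proof of Theorem 4.6

Averaging $f$ over translations preserves locality, and by convexity it does not increase the objective. So we may take $f$ to be translation invariant. Let $h_n^N$ be the symbols of the teacher for the current $N$ and $\epsilon$. By Lemma 3.5 and symmetry of the symbols,

$$\operatorname{Err}(f)+\mu\operatorname{Leak}(f)=\frac{(Ef-Eh)^2}{N^2}+\sum_{n\ge1}\frac1{n!}\operatorname*{avg}_{V_n}c_n, \tag{A.6}$$

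where

$$c_n=|f_n-h_n^N|^2\prod_j\tau_\epsilon(\omega_j)+\mu|f_n|^2\sum_i\mathbf 1_S(\omega_i)\prod_{j\ne i}\tau_\epsilon(\omega_j).$$

The covariance $\Sigma^N$ of a $k\times k$ window $Z^N$ of $X$ converges to the positive definite matrix $\Sigma$. The symbol $h_n^N$ is given by the formula for $h_n$, with coefficients $A_n^N$ computed from $Z^N$. Hence $A_n^N\to A_n$ for each $n$. Let $s_n^N$ be the $n$-th term of (3.7) for the teacher.

**Lemma A.7.** *We have $\lim_{M\to\infty}\limsup_r\sum_{n>M}\max s_n^N=0$, and $\sum_{n\ge3}\max s_n<\infty$.*

*Proof.* In the formula for $h_n^N$, apply Cauchy–Schwarz to the sum over $p_1,p_2$. Bound $\tau_\epsilon(\omega_2)$ by $\sigma_+$, and average over the free variables $\omega_3,\dots,\omega_n$. This gives

$$\max s_n^N\le\frac{k^4\sigma_+}{(n-1)!}\big\langle A_n^N,\big(I\otimes I\otimes(\Sigma^N)^{\otimes(n-2)}\big)A_n^N\big\rangle\le C\,b_n^N,$$

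where

$$b_n^N=\frac1{(n-1)!}\big\langle A_n^N,\big(I\otimes(\Sigma^N)^{\otimes(n-1)}\big)A_n^N\big\rangle .$$

The constant $C$ is independent of $n$ and of large $N$, since $\Sigma^N$ is bounded below.

By the Hermite identity, $\sum_{n\ge1}b_n^N=E|\nabla\phi(Z^N)|^2$. Both this sum and each of its terms converge to their counterparts for $Z$. So the tails converge to the tails of a convergent series, which proves the first claim. The same bound with $Z$ in place of $Z^N$ proves the second. ∎

#### The lower bound

It suffices to consider a sequence of functions for which (A.6) is $O(1/r)$. All terms of (A.6) are nonnegative, so we may bound each fixed $n\ge3$ separately and then add.

*Step 1: faces and safe directions.* Work in the continuous torus of solutions of (1.1). For an index $i$ and an open side $\Gamma$ of $S$, consider the *face* on which $\omega_i\in\Gamma$ and $\omega_j\notin S$ for all $j\ne i$. The $4n$ faces are disjoint. We treat the face $\mathcal F$ with $i=1$ and $\Gamma=\{\beta\}\times(-\beta,\beta)$; the others are handled in the same way. It is an open subset of the torus $H=\{\omega_1'=\beta\}$, which we give its uniform probability measure $\nu$.

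For $j\ge2$, let $v_j$ be the direction that raises $\omega_1'$ and lowers $\omega_j'$ at unit speed. Call $j$ *safe* at $\boldsymbol\omega\in\mathcal F$ if $\omega_j\notin B=S-(2\beta,0)$. Then no point of the circle $\boldsymbol\omega+\xi v_j$ has two frequencies in $S$. Indeed, the first frequency lies in $S$ only for $\xi\in[-2\beta,0]$ modulo $2\pi$. For these $\xi$, the $j$-th frequency can lie in $S$ only if $\omega_j\in S\cup B$.

In case (i), declare every index safe, and use $\tau_\epsilon\ge r^{-\alpha}$ for large $r$. Either way there is a constant $\alpha'$ such that, for large $r$ and at all grid points of a safe circle,

$$c_n\ge r^{-\alpha'}\min\big\{|f_n|,\,|f_n-h_n^N|\big\}^2. \tag{A.8}$$

Choose disjoint compact sets $\mathcal F_2,\dots,\mathcal F_n\subset\mathcal F$ with $\nu$-null boundaries, such that $j$ is safe on $\mathcal F_j$. Their union can exhaust, up to arbitrarily small measure, the set of points that have a safe index.

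*Step 2: one circle at a time.* The set $V_n$ splits into $N^{2n-3}$ cosets of $\frac{2\pi}N\mathbb Z\,v_j$. Each coset lies on a circle that meets $H$ in one *base point*. The base points form a translated grid in $H$, and they equidistribute with respect to $\nu$. By Markov's inequality, the average of $c_n$ is at most $1$ on all but a fraction $O(1/r)$ of the cosets.

Take such a coset, with base point $\boldsymbol\omega\in\mathcal F_j$. By Lemma 3.5, $f_n(\boldsymbol\omega+\xi v_j)$ agrees on the coset with a trigonometric polynomial $u(\xi)$ of degree less than $r$. By (A.8), its mean square is $O(r^{\alpha'})$. Parseval's identity and Cauchy–Schwarz then give $\max|u|\le r^C$.

Consider the arc $|\xi|\le r^{-1/2}$ for large $r$. On it, the first frequency lies in $S$ exactly when $\xi\le0$, and no other frequency lies in $S$. Put $\Pi=\prod_{l\ge2}\sigma(\omega_l)$. On the arc,

$$c_n\ge(1-o(1))\,\Pi\;w_{\sigma(\omega_1),\mu}(\xi)\,\big|\chi(\xi)\,h_n^N(\boldsymbol\omega+\xi v_j)-u(\xi)\big|^2 .$$

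The functions $h_n^N$ are uniformly Lipschitz. So replacing $h_n^N(\boldsymbol\omega+\xi v_j)$ by $h_n^N(\boldsymbol\omega)$ changes the norm $\big(\frac{2\pi r}N\sum_{\rm arc}w|\cdot|^2\big)^{1/2}$ by $O(r^{-1/4})$. Lemma A.4 now gives, uniformly over these cosets,

$$\frac{2\pi r}N\sum_{\rm arc}c_n\ge\Pi\,|h_n(\boldsymbol\omega)|^2J\big(\sigma(\omega_1),\mu\big)-o(1).$$

*Step 3: adding up.* The arcs based in $\mathcal F_j$ contribute at least

$$\frac1{2\pi}\int_{\mathcal F_j}\Pi\,|h_n|^2J\big(\sigma(\omega_1),\mu\big)\,d\nu-o(1)$$

to $r\operatorname{avg}c_n$. The compact sets chosen for different faces and different $j$ are disjoint, so all the arcs are disjoint for large $r$. Add their contributions and let the compact sets grow. Summing over the $n$ indices $i$ and the four sides, we obtain

$$\liminf\frac r{n!}\operatorname*{avg}_{V_n}c_n\ge\frac1{4\pi^2}\oint_{\partial S}(s_n-s_n^\flat)\,J(\sigma,\mu)\,|d\omega| .$$

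In case (i) the term $s_n^\flat$ is absent. Summing over $n$ gives the lower bound $K-K^\flat$ in general, and $K$ in case (i).

For case (ii), consider a point of $\mathcal F$ with $\omega_2,\dots,\omega_n\in B$. The sum $\sum_j\omega_j'$ has a representative in $[-(3n-4)\beta,-(n-2)\beta]$. This representative is negative and is a multiple of $2\pi$, so $(3n-4)\beta\ge2\pi$. Hence $s_n^\flat=0$ whenever $(3n-4)\beta<2\pi$. Since $h_n=0$ for $n>D$, we conclude that $K^\flat=0$ in case (ii).

#### The upper bound

Fix $0<\theta<1/4$, $0<\eta<1$ and an integer $M\ge3$. Put $\rho=1-2\theta$ and $P=1-\mathbf 1_S$. Let

$$\kappa(\omega)=\sum_L\big(1+r\operatorname{dist}(\omega,L)\big)^{-2},$$

where $L$ runs over the four circles in $\mathbb T^2$ that contain the sides of $S$. Then $\operatorname{avg}_{\hat G}\kappa=O(1/r)$.

*Step 1: a short filter.* Choose an even Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\hat\psi$ supported in $[-\theta,\theta]$. Let $\ell$ be the convolution of $r\psi(r\,\cdot)$ with the periodized indicator of $[-\beta,\beta]$. Set

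$$g(\omega)=1-\ell(\omega')\ell(\omega'').$$

This is an even trigonometric polynomial of degree at most $\theta r$ in each variable. It satisfies $0\le g\le1$ and $|P-g|\le C_\theta\kappa$.

If $\omega$ lies on an open side of $S$ with outward normal $\mathbf n$, then

$$(P-g)(\omega+x\mathbf n/r)\to e_0(x):=\chi(x)-\int_{-\infty}^x\psi .$$

At the points of the four circles that lie outside $S$, the corresponding limit is zero.

*Step 2: a long correction.* Both $e_0$ and $e_{a,\mu}(\rho\,\cdot)$ have transform $1/(it)$ for $|t|>\rho$. So the function

$$(x,y)\mapsto\mathbf 1_{|y|<\beta}\big(e_0(x)-e_{\sigma(\beta,y),\mu}(\rho x)\big)$$

belongs to $L^2(\mathbb R\times\mathbb T)$ and has spectrum in $[-\rho,\rho]$ in the variable $x$. Approximate it in $L^2$, to within $\eta$, by a finite sum $\sum_l\varphi_l(x)\zeta_l(y)$. Here the $\varphi_l$ are real Schwartz functions with spectrum in $[-\rho,\rho]$, and the $\zeta_l$ are real trigonometric polynomials. Associate to the right side of $S$ the function

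$$\sum_l\zeta_l(\omega'')\sum_{z\in\mathbb Z}\varphi_l\big(r(\omega'-\beta+2\pi z)\big).$$

Do the same for the top side. Let $d$ be the sum of these two functions and their reflections under $\omega\mapsto-\omega$. For large $r$, it is a real even trigonometric polynomial of degree at most $\rho r$ in each variable, and $d=O(\kappa)$.

Put $\Delta=P-g-d$ and $w=\tau_0+\mu\mathbf 1_S$. For every continuous $Q\ge0$,

$$\limsup\ r\operatorname*{avg}_{\hat G}\big(\Delta^2wQ\big)\le\frac1{4\pi^2\rho}\oint_{\partial S}Q\,J(\sigma,\mu)\,|d\omega|+C\eta\max Q, \tag{A.9}$$

with $C$ independent of $\eta$.

To see this, fix a large number $t$ and use $\Delta=O(\kappa)$. Points farther than $t/r$ from all four circles contribute $O(1/t)$. Points within $t/r$ of two circles contribute $O(t^2/r)$. Near each circle, the remaining sum is a Riemann sum in the rescaled normal coordinate and the tangential coordinate. There $\Delta$ converges boundedly, and uniformly away from the corners of $S$. Its limit is within $\eta$ in $L^2$ of the profile that equals $e_{\sigma,\mu}(\rho x)$ along the side and zero elsewhere. Letting $t\to\infty$ and applying Lemma A.3 proves (A.9).

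*Step 3: the network.* Abbreviate $g_j=g(\omega_j)$, and likewise for other functions. We claim that for large $r$ there is a translation-invariant $r$-local function $f$ with $Ef=Eh$ and with symbols

$$f_1=0,\qquad f_2=h_2^N,\qquad f_n=\begin{cases}h_n^N\big(\prod_jg_j+\sum_id_i\prod_{j\ne i}g_j\big)&3\le n\le M,\\[2pt] h_n^N\prod_jg_j&n>M.\end{cases}$$

Let $\mathsf G$ be the filter with frequency response $g$. Let $Y$ be an independent centered stationary Gaussian image with spectrum $(1-g^2)\tau_\epsilon$. The function $\tilde f(x)=Eh(\mathsf Gx+Y)$ has windows of side at most $k+2\theta r\le r$. Since $\mathsf GX+Y$ has the same law as $X$, we have $E\tilde f(X+y)=\bar h(\mathsf Gy)$. So $\tilde f$ has the right mean, and its symbols are $h_n^N\prod_jg_j$ for all $n$.

It remains to change the tensors of orders $n\le M$. Each required change $T$ is real, symmetric and translation invariant. It is a sum of terms, each obtained by filtering the teacher's tensor, with the long filter $d$ applied to at most one index. So in any nonzero entry of $T$, the indices differ by at most $k-1+\theta r+\rho r\le r-1$ in each coordinate, and they fit in one window. The Wick polynomial

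$$x\mapsto\frac1{n!}\,E\,T(x+iX,\dots,x+iX)$$

is therefore $r$-local. It is real, and its Gaussian average at $y$ is $T(y,\dots,y)/n!$. Adding it changes $T_n$ by $T$ and changes no other tensor. This proves the claim.

*Step 4: the cost.* We have $c_1,c_2=O(\epsilon)$, because $V_1=\{0\}$ and $\omega_2=-\omega_1$ on $V_2$.

Let $3\le n\le M$, and write $f_n=h_n^Nq_n$, where $q_n$ is the bracket in Step 3. The symbols are bounded, so replacing $\tau_\epsilon$ by $\tau_0$ gives

$$c_n=|h_n^N|^2\Big(\prod_jP_j-q_n\Big)^2\Big(\prod_j\tau_0(\omega_j)+\mu\sum_i\mathbf 1_S(\omega_i)\prod_{j\ne i}\tau_0(\omega_j)\Big)+O(\epsilon).$$

Both $P-g$ and $d$ are $O(\kappa)$. Expanding the products therefore yields

$$\Big(\prod_jP_j-q_n\Big)^2=\sum_i\Delta_i^2\prod_{j\ne i}P_j+O\Big(\sum_{i\ne j}\kappa_i\kappa_j\Big).$$

For $n\ge3$, any two frequencies of a uniform point of $V_n$ are independent. So the last error term has average $O(r^{-2})$.

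The Riemann sums for the integrals (4.4) converge uniformly in $\omega$, since each integrand is a uniformly continuous function times the indicator of a region with a bounded number of flat sides. Also $r\operatorname{avg}\Delta^2$ is bounded. Hence

$$\frac r{n!}\operatorname*{avg}_{V_n}c_n=r\operatorname*{avg}_{\hat G}\big(\Delta^2ws_n\big)+o(1).$$

For $n>M$, use $(1-\prod_jg_j)^2\le\sum_j(1-g_j)$ and $\prod_jg_j^2\le g_i$. These give

$$\frac1{n!}\operatorname*{avg}_{V_n}c_n\le\operatorname*{avg}_{\hat G}\Big(\big(\tau_\epsilon(1-g)+\mu\mathbf 1_Sg\big)s_n^N\Big)\le\Big(\frac{C_\theta}r+\epsilon\Big)\max s_n^N .$$

Combining these estimates with (A.9), we obtain

$$\limsup r\,\mathcal E_r(\mu)\le\frac{K(\mu)}{1-2\theta}+C\eta\max s_*+C_\theta\limsup_r\sum_{n>M}\max s_n^N .$$

Let $\eta\to0$ and $M\to\infty$, using Lemma A.7. Then let $\theta\to0$. This proves the upper bound.

#### Realization by ReLU networks

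Fix $N$, $r$ and $\epsilon$. After averaging over translations, $f$ is described by a single window function. Both $\operatorname{Err}$ and $\operatorname{Leak}$ are continuous in that function for the Gaussian Sobolev norm $W^{1,2}$, and polynomials are dense in this norm [Jan97].

Every polynomial is a linear combination of powers of linear forms. Each such power is a $W^{1,2}$ limit of piecewise linear functions of that form with finitely many pieces, and these are finite sums of ReLU units. Using these units as the channels of one $r\times r$ convolutional layer proves the last assertion of the theorem. ∎

### A.5 Proofs of Proposition 4.7 and Corollary 4.8

*Proof of Proposition 4.7.* Fix $n\ge3$ and a point $\omega$ on a side of $S$, say the right side. The trigonometric polynomial $h_n(\omega,\cdot)$ is defined on the connected torus $\{\omega_2+\dots+\omega_n=-\omega\}$. So it is either identically zero there or nonzero almost everywhere.

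The subset on which $\omega_2\notin B$ and $\omega_j\notin S$ for all $j\ge2$ is open. It is also nonempty: take $\omega_2''=\pi$ and $\omega_j'=\pi$ for $j\ge3$, and solve for $\omega_2'$ and $\omega_3''$. Therefore

$$s_n(\omega)>0\iff h_n(\omega,\cdot)\not\equiv0\iff s_n(\omega)>s_n^\flat(\omega).$$

This proves the first claim.

For the second claim, regard $h$ as a formal sum over $\mathbb Z^2$. Its third derivatives $\partial_p\partial_q\partial_0h$ are tempered distributions in finitely many pixels. They vanish unless $|p|_\infty,|q|_\infty<k$, and by hypothesis they do not all vanish. Put

$$D_q(\omega)=\sum_pe^{-i\omega\cdot p}\,\partial_p\partial_q\partial_0h .$$

These distributions do not depend on $\beta$.

Eliminate $\omega_n$ using (1.1). The Fourier coefficients of $h_n(\omega,\cdot)$ are then the derivatives of order $n-3$, at the origin, of the Gaussian averages of the $D_q(\omega)$. These averages are analytic, and Gaussian averaging is injective. So $s_*(\omega)=0$ implies that $D_q(\omega)=0$ for all $q$.

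If $K(\mu)=0$, every $D_q$ thus vanishes on the vertical sides of $S$, and hence on the two circles $\omega'=\pm\beta$. But some $D_q$ is a nonzero trigonometric polynomial of degree at most $k-1$ in $\omega'$. It can vanish on at most $2k-2$ vertical circles, which leaves at most $k-1$ values of $\beta$. ∎

*Proof of Corollary 4.8.* Here $K(\mu)=K(1)\,\mu\log\mu/(\mu-1)$. With $\mu=e^u$, differentiation gives

$$K'(\mu)=K(1)\Psi(-u),\qquad K(\mu)-\mu K'(\mu)=K(1)\Psi(u).$$

The lower bound now follows from $\liminf r(\operatorname{Err}+\mu\operatorname{Leak})\ge K(\mu)$.

For attainment, take networks whose objective is within $o(1/r)$ of $\mathcal E_r(\mu)$. The sequence $(r\operatorname{Err},r\operatorname{Leak})$ is bounded; let $(x,y)$ be any limit point. By Theorem 4.6, $x+\mu'y\ge K(\mu')$ for all $\mu'>0$, with equality at $\mu'=\mu$. Hence $y=K'(\mu)$ and $x=K(\mu)-\mu K'(\mu)$. ∎
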